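# Exact Best Guarantee for the Accuracy of $k$-medians Clustering in $[0,1]$ for Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower value of the one-dimensional $k$-medians game is the largest optimal clustering cost of an $n$-point sample from $[0,1]$. It is known to be at most $0.5n/(2k-1)$, with equality when $n$ is sufficiently large relative to $k$. We find this value in closed form for all $n$ and all $k>1$, together with explicit worst-case samples. The known bound is not tight for exactly $(k-1)^2+1$ sample sizes. For $k\ge3$, the largest of them is $2k^2-4k+1$.

## 1 Introduction

An instance of the $k$-medians clustering problem consists of a number $k$ and a sample $\xi=(x_1,\dots,x_n)$ from a metric space. The task is to choose centers $c_1,\dots,c_k$ minimizing
$$\sum_{i=1}^n\min_{1\le j\le k}\operatorname{dist}(x_i,c_j).$$
The points served by one center form a *cluster*, and an optimal center is a *median* of its cluster.

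In high dimension the problem is hard to approximate arbitrarily well [Guruswami and Indyk, 2003]. On the line it has fast exact algorithms [Grønlund et al., 2017, Chi and Lian, 2026].

A separate question is how small a cost can be guaranteed before the sample is seen. For the Euclidean unit ball, bounds of this kind were obtained in [Rujeerapaiboon et al., 2017]. For the segment $[0,1]$, the guarantee $0.5n/(2k-1)$ and its attainability for large $n$ were announced in [Khachay et al., 2017], with a proof sketch for $k=2$; see also [Khachai et al., 2017]. According to its abstract, the journal paper [Khachay and Khachay, 2019] proves both statements for every $k>1$. To our knowledge, this is the strongest earlier result.

These statements do not give the best guarantee when $k$ is large relative to $n$, for example when the two are proportional. In this paper the best guarantee is found for every pair $(n,k)$. The proof is self-contained.

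## 2 Problem Statement and the Main Result

We use the game of [Khachay et al., 2017]. The first player picks a sample $\xi\in[0,1]^n$ and the second picks centers $\sigma=(c_1,\dots,c_k)\in[0,1]^k$. The payoff and the lower value are
$$F(\xi,\sigma)=\sum_{i=1}^n\min_j|x_i-c_j|,\qquad v_*(n,k)=\sup_\xi\inf_\sigma F(\xi,\sigma).$$
The earlier result says that, for $k>1$,
$$v_*(n,k)\le\frac{n}{2(2k-1)},\tag{1}$$
with equality for all $n$ greater than some $\tilde n(k)$.

**Theorem.** *Let $k>1$, $n>0$ and $q=2k-1$. Write $n=qa+s$ with integers $a\ge0$ and $0\le s<q$, and put $r=q-s$.*

*(i) If $n\le k$, then $v_*(n,k)=0$. If $k<n<q$, then $v_*(n,k)=(n-k)/(n-1)$. If $n\ge q$, then*
$$v_*(n,k)=\frac n{2q}-\Delta,$$
*where $\Delta=0$ when $s\le a$ or $r\le a+1$. In the remaining cases,*
$$\Delta=\frac{u\,\bigl((u-1)n+2\rho r\bigr)}{2q\,(q+u)\,(q+u-1-2\rho)}\qquad\text{if } s<r,\tag{2}$$
*with $u$ and $\rho$ the quotient and remainder of $s$ on division by $a$, and*
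$$\Delta=\frac{u\,\bigl((u-1)n+2\rho s\bigr)}{2q\,(q-u)\,(q-u+1-2\rho)}\qquad\text{if } s>r,\tag{3}$$
*with $u$ and $\rho$ the quotient and remainder of $r$ on division by $a+1$.*

*(ii) Inequality (1) is strict if and only if $n\le 2k-2$, or*
$$2ka<n<(2k-2)(a+1)\quad\text{with}\quad 1\le a\le k-2.$$
*For each $k$ there are $(k-1)^2+1$ such sizes $n$. The least possible threshold is $\tilde n(2)=2$ and $\tilde n(k)=2k^2-4k+1$ for $k\ge3$.*

The case $s=r$ does not occur, because $q$ is odd.

The correction $\Delta$ persists in the limit. Suppose that $k\to\infty$ and $n/q$ tends to a non-integer $h>1$ at distance $\delta$ from the nearest integer. Then bound (1) tends to $h/2$, while (2) and (3) give $\Delta\to\delta^2/(2h)$. For instance, $v_*(3k-2,k)=2/3$ for every $k>1$, whereas bound (1) tends to $3/4$.

## 3 Proof of the Theorem

For fixed $n$, we regard the guarantee as a function of $q$. We first show that guarantees can be interpolated linearly, even between parameters that do not correspond to an integer $k$. We then construct two kinds of strategies for the second player, and finally samples that match the interpolated bounds.

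The case $n\le k$ is trivial, so $n\ge2$ from now on.

### 3.1 Reducing to a Linear Program

Sort the sample so that $x_1\le\dots\le x_n$. Put $T=\{1,\dots,n-1\}$ and $g_t=x_{t+1}-x_t$ for $t\in T$. The gaps $g_t$ are nonnegative with sum at most 1, and every such vector comes from a sample.

A *cut set* is a set $B\subseteq\{0,\dots,n\}$ containing $0$ and $n$. Consecutive elements $i<j$ of $B$ define the cluster $\{i+1,\dots,j\}$. Its cost about its median is $\sum_{i<t<j}g_t\min\{t-i,j-t\}$. Assigning points to their nearest centers, with ties broken to the left, produces clusters of consecutive points. Hence, with $d(t,B)=\min_{y\in B}|t-y|$,
$$v_*(n,k)=\max_{g\ge0,\ \sum g_t\le1}\ \ \min_{B:\ |B\cap T|\le k-1}\ \sum_{t\in T}g_t\,d(t,B).\tag{4}$$
For $k=2$, this is the linear program of [Khachay et al., 2017] written in terms of gaps.

Call a pair of real numbers $(Q,v)$ *admissible* if some random cut set $B$ satisfies
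$$1+2\,\mathsf E|B\cap T|\le Q\qquad\text{and}\qquad \mathsf E\,d(t,B)\le v\quad\text{for all }t\in T.$$
Mixing distributions shows that the admissible pairs form a convex set.

The next lemma reflects the known convexity of the optimal cost on a line in the number of centers [Denardo et al., 1982]. We prove it by systematic sampling [Madow, 1949].

**Lemma 1.** *If $(2k-1,v)$ is admissible, then $v_*(n,k)\le v$.*

*Proof.* Let $B$ witness admissibility and let $\beta_t=\mathsf P(t\in B)$, so that $\sum_{t\in T}\beta_t\le k-1$. Starting at 0, place consecutive half-open intervals of lengths $\beta_1,\dots,\beta_{n-1}$ in $[0,k-1)$. Let $U$ be uniform on $[0,1)$. Let $B'$ consist of $0$, $n$ and all $t$ whose interval meets $U+\mathbb Z$. Then $|B'\cap T|\le k-1$ always.

For any set $I\subseteq T$ of consecutive integers,
$$\mathsf P(B'\cap I\ne\varnothing)=\min\Bigl\{1,\sum_{t\in I}\beta_t\Bigr\}\ge\mathsf P(B\cap I\ne\varnothing).$$
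An interval containing $0$ or $n$ meets both cut sets surely. Thus $\mathsf P(d(t,B')>j)\le\mathsf P(d(t,B)>j)$ for all integers $j\ge0$, and so $\mathsf E\,d(t,B')\le v$. Averaging over $B'$ in (4) gives the claim. ∎

### 3.2 Simple Upper Bounds

A *walk* with $N$ steps is an integer sequence $0=t_0<t_1<\dots<t_N=n$. Its *steps* are the closed intervals $[t_j,t_{j+1}]$. Given a walk, choose a parity by a fair coin. Let $B$ consist of $0$, $n$ and the points $t_j$ whose index has that parity. Exactly one of the indices $j,j+1$ is chosen, so
$$1+2\,\mathsf E|B\cap T|=N,\qquad \mathsf E\,d(t,B)\le\frac{t_{j+1}-t_j}2\quad\text{for }t\in[t_j,t_{j+1}].\tag{5}$$

**Lemma 2.** *For every integer $1\le N\le n$, the pair $\bigl(N,\frac n{2N}\bigr)$ is admissible.*

*Proof.* Put $h=n/N\ge1$ and take the random walk $t_j=\lfloor jh+U\rfloor$, with $U$ uniform on $[0,1)$. Then $\mathsf E\,t_j=jh$. An integer $t\in[jh,(j+1)h]$ lies in $[t_j,t_{j+1}]$ for every value of $U$. By (5), $\mathsf E\,d(t,B)\le h/2$. ∎

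For $n\ge q$, the choice $N=q$ recovers (1). We shall also need other values of $N$, of both parities.

### 3.3 Refined Upper Bound

For an integer $a\ge1$, write
$$b=a+1,\qquad m=2a+1,\qquad M=ab,\qquad q^*=\frac{2n+1}m.$$

**Lemma 3.** *If $n>2M$, then the pair $(q^*,M/m)$ is admissible.*

*Proof.* We construct $m$ walks and choose one of them uniformly. Walks are written as words in two letters: $S$ is a short step of length $a$, and $L$ is a long step of length $b$.

*Construction.* Let $J=\{1-a,\dots,a+1\}$, so that $|J|=m$. Put $H_j=S^j$ for $j\ge1$ and $H_j=L^{-j}$ for $j\le0$. The total length $h_j$ of $H_j$ satisfies $0\le h_j\le M$ and $h_j\equiv ja\pmod m$. As $\gcd(a,m)=1$, the numbers $h_j$ form a complete residue system modulo $m$.

Consequently, each $j\in J$ has a unique partner $j'\in J$ for which
$$p_j=(n-h_j-h_{j'}-b)/m$$
is an integer. The map $j\mapsto j'$ is an involution. From $n>2M$ we get $p_j>-1$, hence $p_j\ge0$. Therefore
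$$P_j=H_j\,(LS)^{p_j}L\,H_{j'}$$
is a walk from $0$ to $n$. The reflection $t\mapsto n-t$ takes $P_j$ to $P_{j'}$.

*Number of steps.* In $P_j$, the number of short steps minus the number of long steps is $j+j'-1$. If $P_j$ has $N_j$ steps, then $2n=mN_j-(j+j'-1)$. Both $j$ and $j'$ have mean 1 over $J$. So the mean of $N_j$ is $q^*$.

*Distances.* Call a positive integer *bad* for a walk if it lies in no short step. We claim that each $t\in T$ is bad for exactly $a$ of the walks $P_j$.

Consider first the infinite walks $P_j^\infty=H_j\,LS\,LS\cdots$. The bad points of $P_j^\infty$ are the numbers $h_j+pm+i$ with $p\ge0$ and $1\le i\le a$, together with $1,\dots,h_j$ when $j\le0$. Let $z$ be a formal variable, and put
$$X=z^a,\qquad Y=z^b,\qquad Z=1+Y+\dots+Y^{a-1}.$$
Then
$$\sum_{j\in J}\ \sum_{t\text{ bad for }P_j^\infty}z^t=\frac z{1-z}\left[a-Z+\frac{1-X}{1-XY}\Bigl(\sum_{j=1}^{a+1}X^j+Z\Bigr)\right].$$
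Since $X^{a+1}=Y^a$,
$$(1-X)\Bigl(\sum_{j=1}^{a+1}X^j+Z\Bigr)=X(1-Y)Z+(1-X)Z=(1-XY)Z.$$
The square bracket therefore equals $a$. Thus every positive integer is bad for exactly $a$ of the infinite walks.

The walks $P_j$ and $P_j^\infty$ have the same steps up to the point $n-h_{j'}>n/2$. This proves the claim for $t\le n/2$, and reflection proves it for $t>n/2$.

Each $t\in T$ thus lies in a short step in $m-a=b$ of the walks, and in a long step in the other $a$ walks. By (5),
$$\mathsf E\,d(t,B)\le\frac1m\Bigl(b\cdot\frac a2+a\cdot\frac b2\Bigr)=\frac Mm.\qquad∎$$

### 3.4 Attainability

We begin with two elementary lower bounds:
$$v_*(n,k)\ge\frac{n-k}{n-1},\qquad v_*(n_1+n_2,k)\ge v_*(n_1,k)+v_*(n_2,k).\tag{6}$$
For the first, take all gaps equal to $1/(n-1)$ in (4); at least $n-k$ elements of $T$ lie outside $B$. For the second, concatenate two samples and use the additivity of $F$ in the sample.

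The other worst-case samples are built from *tents*
$$\Lambda_{t,e}(y)=(e-|y-t|)_+,\qquad y\in[0,n],$$
where $e\ge1$ and $t$ are integers with $e\le t\le n-e$, and $x_+=\max\{x,0\}$. Each tent vanishes at $0$ and $n$ and has integral $e^2$. The next lemma is the usual dual bound for the median location problem (see, e.g., [Galvão, 1980]), applied to the inner minimum in (4).

**Lemma 4.** *Let the weights $\gamma_{t,e}\ge0$ have sum $G>0$, and suppose that $\sum\gamma_{t,e}\Lambda_{t,e}\le D$ on $[0,n]$. Then the sample with gaps $g_t=G^{-1}\sum_e\gamma_{t,e}$ has optimal cost at least*
$$\frac1G\Bigl(\sum_{t,e}e\,\gamma_{t,e}-(k-1)D\Bigr).$$

*Proof.* Considering the element of $B$ nearest to $t$ gives $d(t,B)\ge e-\sum_{y\in B}\Lambda_{t,e}(y)$. The terms $y=0$ and $y=n$ vanish, and at most $k-1$ others remain. Multiply by $\gamma_{t,e}/G$ and sum. ∎

**Lemma 5.** *Let $a\ge1$, with $b,m,M,q^*$ as in Section 3.3. Define integers $N,\rho,w,W$ in either of two ways:*

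- (A) $\ n=Na+\rho,\quad 0\le\rho<a,\quad w=\rho b,\quad W=N-1-2\rho$;
- (B) $\ n=Nb-\rho,\quad 0\le\rho<b,\quad w=\rho a,\quad W=N+1-2\rho$.

*Assume that $n-w\ge M$, and put $D=n-2w$. Then $W>0$ and $v_*(n,k)\ge\ell(2k-1)$, where*
$$\ell(Q)=\frac Mm+\frac D{2NW}\,(q^*-Q).$$
*Moreover, $\ell(N)=n/(2N)$.*

*Proof.* We have $w<M\le n-w$, so $D>0$. For $0\le p\le n$, let $\varphi_p(y)=(p-y)_+$ on $[0,n]$; its integral is $p^2/2$.

The function $R=\varphi_{n-w}-\varphi_w$ equals $D$ on $[0,w]$, vanishes on $[n-w,n]$, and is linear in between. Hence $R(y)+R(n-y)=D$, and the function $f=R-\frac Da\varphi_a$ satisfies
$$f(y)+f(n-y)\le D.\tag{7}$$

*Decomposition into tents.* Write $f=f_a+f_b$, where
$$\begin{aligned}
\text{(A)}\quad f_a&=\varphi_{n-w}-\tfrac wM\varphi_M-\tfrac Da\varphi_a,& f_b&=\tfrac wM\varphi_M-\varphi_w;\\
\text{(B)}\quad f_a&=\tfrac{n-w}M\varphi_M-\varphi_w-\tfrac Da\varphi_a,\qquad& f_b&=\varphi_{n-w}-\tfrac{n-w}M\varphi_M.
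\end{aligned}$$
Here $n-w=a(N-\rho)$ in (A) and $n-w=b(N-\rho)$ in (B). So for $e\in\{a,b\}$, all the subscripts of $\varphi$ occurring in $f_e$ are multiples of $e$.

In each of the four formulas, the first term has the largest subscript, say $p$, and the other terms have nonpositive coefficients. Thus $f_e$ is concave on $[0,p]$ and vanishes on $[p,n]$. Direct substitution gives $f_e(0)=0$, so $f_e\ge0$. Since $f_e$ is linear between consecutive multiples of $e$,
$$f_e=\sum_{j=1}^{p/e-1}\frac{f_e(je)}e\,\Lambda_{je,e}.$$
We take these weighted tents, for $e=a$ and $e=b$, together with their mirror images under $y\mapsto n-y$. By (7), their sum is at most $D$.

*Total weight.* Put $I_e=2\int_0^nf_e$. The tents of half-width $e$ have total weight $I_e/e^2$, and
$$I_a+I_b=(n-w)^2-w^2-Da=D(n-a)>0.$$
Integrating the four formulas gives
$$\begin{aligned}
\text{(A)}\quad I_a/a^2&=(N-\rho)(N-\rho-1)-\rho b,\qquad& I_b/b^2&=\rho(a-\rho);\\
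\text{(B)}\quad I_a/a^2&=b(N-\rho)+\rho(1-\rho),& I_b/b^2&=(N-\rho)(N-\rho-a).
\end{aligned}$$
In both cases $G=I_a/a^2+I_b/b^2=NW$. The numbers $I_a,I_b$ are nonnegative and not both zero. Hence $G>0$ and $W>0$.

*The bound.* For $e\in\{a,b\}$ we have $me=e^2+M$. It follows that
$$\sum e\,\gamma_{t,e}=\frac{I_a+I_b+MG}m=\frac{D(n-a)+MG}m.$$
Lemma 4 now yields
$$v_*(n,k)\ge\frac Mm+\frac D{NW}\Bigl(\frac{n-a}m-(k-1)\Bigr)=\ell(2k-1).$$

Finally, in (A) we have $q^*-N=-W/m$ and $2NM-D=mn$. In (B) we have $q^*-N=W/m$ and $2NM+D=mn$. Either way, $\ell(N)=n/(2N)$. ∎

### 3.5 Matching the Bounds

Let $q,a,s,r$ be as in the Theorem, and let $b=a+1$. Then $n=ra+sb=qb-r$. Whenever Lemma 5 applies, its last statement gives
$$\frac n{2q}-\ell(q)=\frac{(N-q)(nW-qD)}{2qNW}.\tag{8}$$

In variant (A), write $s=ua+\rho$. Then $N=q+u$ and
$$nW-qD=(u-1)n+2\rho(qb-n)=(u-1)n+2\rho r,$$
so (8) equals the fraction in (2).

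In variant (B), write $r=ub+\rho$. Then $N=q-u$ and
$$nW-qD=-(u-1)n-2\rho(n-qa)=-(u-1)n-2\rho s,$$
so (8) equals the fraction in (3).

**Case $k<n<q$.** The pair $(n,1/2)$ is admissible by Lemma 2. The pair $(2n-1,0)$ is admissible via $B=\{0,\dots,n\}$. As $n<q<2n-1$, convexity shows that $\bigl(q,\frac{n-k}{n-1}\bigr)$ is admissible. Lemma 1 and (6) give $v_*(n,k)=(n-k)/(n-1)$.

In the remaining cases $a\ge1$, and $v_*(n,k)\le n/(2q)$ by Lemmas 1 and 2.

**Case $s\le a$.** By (6), $v_*(q,k)\ge1/2$ and $v_*(q+1,k)\ge(q+1)/(2q)$. Since $n=(a-s)q+s(q+1)$, the second inequality in (6) gives $v_*(n,k)\ge n/(2q)$.

**Case $s>a$ and $r\le b$.** Variant (B) of Lemma 5 applies, because $n-w\ge n-ra=sb>M$. Either $u=0$, or $u=1$ and $\rho=0$. In both situations the fraction in (3) vanishes, so $v_*(n,k)\ge\ell(q)=n/(2q)$.

**Case $s>a$ and $r>b$.** Now $n=ra+sb>2M$. Lemma 3 applies, and so do both variants of Lemma 5, since $w<M$. Observe that
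$$m(q^*-q)=s-r+1.$$
If $s<r$, choose variant (A); then $q^*\le q\le N$. If $s>r$, choose variant (B); then $N\le q\le q^*$. In both variants $1\le N\le n$.

By Lemmas 2, 3 and 5, the pairs $(N,\ell(N))$ and $(q^*,\ell(q^*))$ are admissible. By convexity, so is $(q,\ell(q))$. Lemmas 1 and 5 now give $v_*(n,k)=\ell(q)$, and (8) completes the proof of point (i).

We turn to point (ii). In the last case, $u\ge1$, and either $u\ge2$ or $\rho>0$. The denominator $2qNW$ is positive, so $\Delta>0$. Inequality (1) is also strict for all $n<q$. This is clear for $n\le k$, and for $k<n<q$ it follows from
$$\frac n{2q}-\frac{n-k}{n-1}=\frac{(q-n)(q+1-n)}{2q(n-1)}>0.$$

The conditions $s>a$ and $r>b$ say that $2ka<n<(2k-2)(a+1)$. Every $n$ in this interval has $\lfloor n/q\rfloor=a$. The interval contains $2k-3-2a$ integers when $1\le a\le k-2$, and none for larger $a$. Hence the number of sizes for which (1) is strict is
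$$2k-2+\sum_{a=1}^{k-2}(2k-3-2a)=(k-1)^2+1.$$
The largest is $2$ for $k=2$, and $2k(k-2)+1$ for $k\ge3$. This proves the Theorem. ∎

**Example.** For $k=4$, the last size at which (1) is strict is $n=17$. The Theorem gives $v_*(17,4)=6/5<17/14$. Lemma 5 produces the worst-case sample
$$\tfrac1{80}\,(0,0,10,11,20,22,30,34,40,46,50,58,60,69,70,80,80).$$
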